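\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\Huge\textbf{Distance Inertia Beyond One Cycle}}

\vspace{0.75cm}
\textbf{Abstract}
\end{center}

\noindent We determine all inertias of distance matrices of positively weighted bicyclic graphs. On $n\ge4$ vertices they are the triples with $n_+\ge1$, $n_-\ge n/2$ and $n_--n_+\ge(n-2)/3$. In particular, a second cycle raises the largest possible $n_+$ from $1$ to $\lfloor(n+1)/3\rfloor$. With $\beta\ge1$ independent cycles, at least $n/(\beta+1)$ eigenvalues are negative. In the other direction, for fixed $\varepsilon>0$ and large $n$, every triple with sum $n$ and all entries at least $\varepsilon n$ is the distance inertia of an unweighted graph with $O(\varepsilon^{-6})$ independent cycles.

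\vspace{0.5cm}
\noindent\textbf{Keywords/phrases:} distance matrices, inertia, bicyclic graphs, cyclomatic number, nonnegative matrices, weighted graphs

\section{Introduction}
Throughout, $G$ is a connected simple graph with $n\ge2$ vertices, $m$ edges and strictly positive edge weights $w(e)$. It is \textit{unweighted} if every weight is $1$. We write $d$ for its shortest-path metric and $D=[d(u,v)]$ for its \textit{distance matrix}. The \textit{inertia} $n(D)=(n_+,n_0,n_-)$ counts the positive, zero and negative eigenvalues of $D$. The number of independent cycles is $\beta=m-n+1$, and $G$ is a tree, \textit{unicyclic} or \textit{bicyclic} when $\beta$ is $0$, $1$ or $2$.

Trees have inertia $(1,0,n-1)$, by Graham and Pollak \cite{GP} in the unweighted case and by Bapat, Kirkland and Neumann \cite{BKN} in general. Unweighted unicyclic graphs are treated in \cite{BKN}, and unweighted cacti in \cite{ZG}. Cheng, Johnson, McInnis and Yee \cite{CJMY} showed that a weighted unicyclic graph has the inertia of a tree if its cycle is a triangle. They also used subdivision to bound the nullity of rationally weighted unicyclic graphs. In all these cases $n_+=1$ and $n_-\ge n/2$. We ask how much of this survives when there are more cycles.

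It is known that $n_+=1$ for every weighting exactly when $G$ has no $K_{2,3}$ minor \cite{CMY}; see also \cite{GNRS}. Campbell, Hendrey, Lund and Tompkins \cite{CHLT} showed that a metric graph containing a theta is not of negative type. Skrzypczyk \cite{Sk} completed the list of unweighted theta graphs of negative type, and $\det D$ is known for unweighted bicyclic graphs \cite{DGSSD}. Graham and Lov\'asz \cite{GL} asked whether $n_+>n_-$ is possible. Azarija \cite{Az} found strongly regular examples, and the strongly regular case was then settled in \cite{Aa}. Linear growth of $n_+$ also occurs in complete multipartite graphs \cite{CMY} and threshold graphs \cite{ST}. In these families $\beta$ tends to infinity.

Here we keep $\beta$ fixed, and prove the following.
\begin{enumerate}
\item Every weighted graph satisfies $n_-\ge(n+\beta-1)/(\beta+1)$ and $n\le2n_-+\beta^3n_+$ (Theorem \ref{lower}).
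\item For $n\ge4$, the inertias of weighted bicyclic graphs are exactly the triples with $n_+\ge1$, $n_-\ge n/2$ and $n_--n_+\ge(n-2)/3$ (Theorem \ref{bicyclic}).
\item Unweighted graphs satisfy $n\le2n_-+O(\beta)\,n_++O(\beta^3)$, and the order of the coefficient of $n_+$ is best possible (Theorem \ref{tradeoff}).
\item For each $\varepsilon>0$ there are arbitrarily large unweighted graphs with $\beta=O(\varepsilon^{-6})$ and $n_+\ge(1-\varepsilon)n$ (Theorem \ref{positive}). For large $n$, unweighted graphs with $\beta=O(\varepsilon^{-6})$ realize every triple whose entries are all at least $\varepsilon n$ (Theorem \ref{all}).
\end{enumerate}

\begin{rem}
The bound $n_+\le\lfloor(n+1)/3\rfloor$ was conjectured for all metrics in \cite[Conjecture 4.1]{CMY}, where it is attained by the dense graphs $K_{2,3,\dots,3}$. Azarija's graphs violate it. By (2) it is the exact answer for weighted graphs with $n+1$ edges, and by (4) it already fails for graphs with $n+O(1)$ edges.
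\end{rem}

\begin{rem}
We do not determine the best dependence on $\beta$ in (1), or on $\varepsilon$ in (4). In particular, the examples of Lemma \ref{Kab} have $n_-/n$ of order $\beta^{-1/2}$, while our lower bound has order $\beta^{-1}$.
\end{rem}

\begin{defn}
Let $\one$ be the all-ones vector. The \textbf{reduced inertia} $p(G)=(p_+,p_0,p_-)$ is the inertia of the quadratic form $x^TDx$ on the hyperplane $\one^\perp$.
\end{defn}

\section{Inertia using a Nonnegative Matrix}
In this section we read $p(G)$ from the spectrum of a nonnegative matrix with column sums $\beta$. Sylvester's law of inertia and Cauchy interlacing will be used without comment. We first collect some standard facts; part (c) is in the spirit of the block formulas of \cite{GHH}.

\begin{lmm}\label{basic}
\begin{enumerate}
\item[(a)] We have $p_-\le n_-$ and $p_+\le n_+\le p_++1$.
\item[(b)] Suppose $Dy=c\one$ with $c>0$. If $\one^Ty>0$, then $n(D)=(p_++1,p_0,p_-)$. If $\one^Ty=0$, then $n(D)=(p_++1,p_0-1,p_-+1)$.
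\item[(c)] If $G$ is the union of $G_1$ and $G_2$, which share exactly one vertex, then $p(G)=p(G_1)+p(G_2)$.
\end{enumerate}
\end{lmm}

\begin{proof}
Part (a) is interlacing. In (b), the vector $y$ is $D$-orthogonal to $\one^\perp$, and $y^TDy=c\one^Ty$. This settles the first case. In the second case, $y$ and a coordinate vector span a plane of inertia $(1,0,1)$. The $D$-orthogonal complement of this plane is a complement of $\R y$ in $\one^\perp$, so it has inertia $(p_+,p_0-1,p_-)$.

For (c), let $o$ be the shared vertex. The space $\one^\perp$ is the direct sum of the spaces of zero-sum vectors on $G_1$ and on $G_2$. These are $D$-orthogonal, since $d(u,v)=d(u,o)+d(o,v)$ for $u\in G_1$ and $v\in G_2$.
\end{proof}

Let $L$ be the Laplacian given by $(Lh)(v)=\sum_{u\sim v}(h(v)-h(u))/w(uv)$, and let $\tau_v=2-\deg v$. For trees, the identity $LD+2I=\tau\one^T$ underlies the formula for $D^{-1}$ in \cite{GL,BKN}. In general it has a nonnegative error term.

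\begin{lmm}\label{markov}
Suppose $w(uv)=d(u,v)$ for every edge, and define $C$ by
\[
LD+2I=\tau\one^T+2C.
\]
Then $C$ is entrywise nonnegative, with zero diagonal and all column sums equal to $\beta$. Its eigenvalues are $\beta$ and real numbers $\lambda_1,\dots,\lambda_{n-1}\in[-\beta,\beta]$. The numbers of $\lambda_i$ greater than, equal to and less than $1$ are $p_+$, $p_0$ and $p_-$.
\end{lmm}

\begin{proof}
Fix a vertex $x$. For adjacent $u,v$ put
\[
c(v,u)=\frac12\Big(1+\frac{d(v,x)-d(u,x)}{w(uv)}\Big)\in[0,1].
\]
Then $c(v,u)+c(u,v)=1$, and the definition of $C$ gives
\[
C_{vx}=\sum_{u\sim v}c(v,u)-1+I_{vx}.
\]
If $v\ne x$, then $c(v,u)=1$ for the vertex $u$ preceding $v$ on a shortest path from $x$. Hence $C_{vx}\ge0$. Every $c(x,u)$ is zero, so $C_{xx}=0$. Summing over $v$ gives $m-n+1=\beta$.

It follows that $C$ has spectral radius $\beta$, preserves $\one^\perp$, and acts as $\beta$ on the quotient. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. On $\one^\perp$ we have $2(C-I)=L\,\Pi D\Pi$, and $L$ is positive definite there. So on this hyperplane $2(C-I)$ is similar to $L^{1/2}\Pi D\Pi L^{1/2}$, which is symmetric with inertia $p(G)$.
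\end{proof}

The first and third powers of $C$ now give lower bounds for $n_-$.

\begin{thm}\label{lower}
Every weighted graph satisfies
\[
n_-\ge p_-\ge\frac{n+\beta-1}{\beta+1}\qquad\text{and}\qquad n\le2n_-+\beta^3n_+.
\]
If $\beta\le1$, then $p_+=0$.
\end{thm}

\begin{proof}
An edge with $w(uv)>d(u,v)$ lies on no shortest path. Deleting it preserves $D$, lowers $\beta$, and so can only strengthen the assertions. We may therefore apply Lemma \ref{markov}, which gives the last assertion at once.

Since $\tr C=0$, we have $\sum_i(1-\lambda_i)=n-1+\beta$. Only $p_-$ terms of this sum are positive, and each is at most $\beta+1$. This proves the first bound, and also the second when $\beta=0$.

Let $\beta\ge1$ and put
\[
\varphi(t)=\tfrac12(t^3-3t+2)=\tfrac12(t-1)^2(t+2)=2+\tfrac12(t+1)^2(t-2).
\]
As $C$ is nonnegative with trace zero, $\tr\varphi(C)\ge n$. Now $\varphi\le2$ on $(-\infty,1)$, $\varphi(1)=0$, and $\varphi\le\beta^3/2$ on $[1,\beta]$. Thus $n\le2p_-+(p_++1)\beta^3/2$. Finally $n_+\ge1$, because $D$ is nonzero with trace zero, and so $p_++1\le2n_+$.
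\end{proof}

The first bound is attained by trees and by unweighted even cycles. The second shows that a weighted graph with $n_+=1$ (\textit{weakly unipositive}, in the language of \cite{CJMY}) has nullity less than $(n+\beta^3)/2$.

\section{Inertia of Weighted Bicyclic Graphs}
To obtain exact results we pass from vertices to edges. Orient the edges arbitrarily, let $\partial$ be the signed incidence matrix, and put $M=-\frac12\partial^TD\partial$. For edges $e=(u,v)$ and $f=(u',v')$,
\[
M_{ef}=\tfrac12\big(d(u,v')+d(v,u')-d(u,u')-d(v,v')\big).
\]
Winkler used these entries to test for negative type; see \cite{Wi,Sk}. The map $\partial$ has image $\one^\perp$ and a kernel of dimension $\beta$, so
\begin{equation}\label{edge}
n(M)=(p_-,\ p_0+\beta,\ p_+).
\end{equation}

The entries of $M$ are mixed differences. For intervals $e=[s_1,s_2]$ and $f=[t_1,t_2]$, write
\[
\langle g\rangle=\tfrac12\big(g(s_1,t_2)+g(s_2,t_1)-g(s_1,t_1)-g(s_2,t_2)\big).
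\]
This vanishes if $g(s,t)$ depends on only one variable. Writing $|\cdot|$ also for length, we have for $\alpha\ge0$
\begin{equation}\label{mixed}
\big\langle|s-t|\big\rangle=|e\cap f|,\qquad
\big\langle\max(|s-t|,\,|s+t|-2\alpha)\big\rangle=\big|e\cap f\cap[-\alpha,\alpha]\big|.
\end{equation}
The first formula is immediate. For the second, let $\kappa(s)$ be the point of $[-\alpha,\alpha]$ nearest to $s$, and let $x^+=\max(x,0)$. Checking the positions of $s$ and $t$ relative to $\pm\alpha$ gives
\[
\max(|s-t|,\,|s+t|-2\alpha)=(|s|-\alpha)^++(|t|-\alpha)^++|\kappa(s)-\kappa(t)|,
\]
and the first formula applies. Replacing $t$ by $-t$ in \eqref{mixed} replaces $f$ by $-f$ and changes the sign.

A \textit{theta graph} consists of three internally disjoint paths, its \textit{arms}, between two vertices $u$ and $v$. Let the arms have lengths $2a_1,2a_2,2a_3$, and put $a=\min a_i$. Parametrize arm $i$ by $[-a_i,a_i]$, running from $u$ to $v$, and orient its edges in this direction. The distance between $s$ on arm $i$ and $t$ on arm $j\ne i$ is
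\[
a_i+a_j-\max(|s+t|,\,|s-t|-2a).
\]
For two points of arm $i$, with $\mu=a+a_i$, it is
\[
\min(|s-t|,\,2\mu-|s-t|)=|s-t|-|s-t-\mu|-|s-t+\mu|+2\mu.
\]
Regard a vector indexed by the edges as a triple $g=(g_1,g_2,g_3)$ of step functions on the arms. By \eqref{mixed}, the form $Q(g)=g^TMg$ is
\begin{equation}\label{theta}
Q(g)=\sum_{i=1}^3\int_{-a_i}^{-a}\big(g_i(s)-g_i(s+a+a_i)\big)^2\,ds+\int_0^a\omega\big(g(-s),g(s)\big)\,ds,
\end{equation}
where, for $x,y\in\R^3$,
\[
\omega(x,y)=\|x\|^2+\|y\|^2+2\sum_{i\ne j}x_iy_j=\|x-y\|^2+2\Big(\sum_ix_i\Big)\Big(\sum_iy_i\Big).
\]
We derive two inequalities for theta graphs from this formula, and then pass to all bicyclic graphs.

\begin{lmm}\label{signature}
Every weighted theta graph satisfies $3(p_--p_+)\ge n+1$.
\end{lmm}

\begin{proof}
Here $m=n+1$. By \eqref{edge}, we must show that the signature of $Q$ (its positive index minus its negative index) is at least $m/3$.

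Let $V_i$ be the span of the edges of arm $i$. If $x_3=y_3=0$, then $\omega=(x_1+y_2)^2+(x_2+y_1)^2$. Hence $Q$ is positive semidefinite on the sum of any two of the $V_i$.

Let $O_i\subseteq V_i$ be spanned by the edges disjoint from $(-a,a)$. It is $Q$-orthogonal to $V_j$ for $j\ne i$. Let $Z_i=\{g\in V_i:Q(g)=0\}$. By \eqref{theta}, a vector of $Z_i$ lies in $O_i$ and in the radical of $Q$, and is determined by its restriction to either half of the arm. Thus $\dim Z_i\le\frac12\dim O_i$. Write
\[
O_i=Z_i\oplus O_i',\qquad V_i=O_i\oplus V_i',
\]
with $V_i'$ chosen $Q$-orthogonal to $O_i'$. The form is positive definite on each $O_i'$ and each $V_i'$. The spaces $O=\bigoplus O_i$ and $V'=\bigoplus V_i'$ are $Q$-orthogonal, and the signature on $O$ is at least $\frac12\dim O$. It remains to treat $V'$.

Let $R$ be the radical of $Q$ on $V'$, and let $N$ be a maximal negative definite subspace of $V'$. For $\{i,j,k\}=\{1,2,3\}$ put $R_i=R\cap(V_j'\oplus V_k')$. A vector of $N\oplus R$ lying in $V_j'\oplus V_k'$ has $Q\ge0$, so it lies in $R_i$. Projecting $N\oplus R$ to $V_i'$ therefore gives
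\[
\dim N+\dim R\le\dim V_i'+\dim R_i.
\]
Also $R_i\cap R_j\subseteq R\cap V_k'=0$, so $\dim R_i+\dim R_j\le\dim R$ and $\sum_i\dim R_i\le\frac32\dim R$. Adding the three displayed inequalities, we obtain $3\dim N+\frac32\dim R\le\dim V'$. The signature on $V'$ is $\dim V'-\dim R-2\dim N$, which is thus at least $\frac13\dim V'$.
\end{proof}

\begin{lmm}\label{half}
Every weighted theta graph satisfies $2p_-\ge n$.
\end{lmm}

\begin{proof}
We find a subspace of dimension at least $n/2$ on which $Q$ is positive definite. Let $l$, $z$ and $r$ count the interior vertices of the arms with negative, zero and positive coordinate. Then $n=l+z+r+2$, and by symmetry we may assume $l\le r$.

The edges contained in $\{s\ge0\}$ span a space $U$ of dimension $r+z$, on which $Q(g)=\sum_i\int g_i^2$. This suffices if $z\ge2$, so assume $z\le1$. Let $-\alpha$ be the largest negative coordinate of a vertex, counting $u$ on each arm, and suppose it occurs on arm $i$. Note that $0<\alpha\le a$.

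First suppose that some arm has no vertex in $[0,\alpha)$. Let $h$ be the indicator of $[-\alpha,a_i]$ on arm $i$, and let $g\in h+U$. For $s>\alpha$ we have $g(-s)=0$, so $\omega\ge0$. For $0<s<\alpha$,
\[
\omega\big(g(-s),g(s)\big)=g_i(s)^2+\sum_{j\ne i}\big(g_j(s)+1\big)^2-1.
\]
On an arm with no vertex in $[0,s]$, the functions $g$ and $h$ agree at $s$, so the corresponding square is $1$. There is such an arm for every $s<\alpha$. There are two for small $s$, because $z\le1$. Hence $Q(g)>0$, and $p_-\ge r+z+1\ge n/2$.

Now suppose that each arm $j$ has a vertex in $[0,\alpha)$, and let $\gamma_j$ be the first. The edges preceding these three vertices span a space of dimension $l+3$. Let $g\ne0$ belong to it. Then $g_j$ has a constant value $t_j$ on $(-\alpha,\gamma_j)$. For $0<s<\alpha$, put $S=\{j:\gamma_j>s\}$ and $T=\sum_{j\in S}t_j$. We get
\[
\omega\big(g(-s),g(s)\big)=\sum_{j\notin S}(t_j+T)^2+(|S|-1)T^2\ge0,
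\]
where $T=0$ if $S$ is empty. Beyond $\gamma=\max\gamma_j$ the function $g$ vanishes, so
\[
Q(g)\ge\sum_j\int_{-a_j}^{-\gamma}g_j^2.
\]
This is positive because $\gamma<\alpha$. Therefore $2p_-\ge(l+3)+(r+z)>n$.
\end{proof}

These two inequalities turn out to be the only obstructions. In the construction below, the three-vertex path corresponds to the triple of intervals that is used in \cite{CHLT} to violate negative type once. We nest many such configurations so that their contributions add.

\begin{thm}\label{bicyclic}
Let $n_+,n_0,n_-$ be nonnegative integers with sum $n\ge4$. There is a weighted bicyclic graph with distance inertia $(n_+,n_0,n_-)$ if and only if
\[
n_+\ge1,\qquad n_-\ge\frac n2,\qquad n_--n_+\ge\frac{n-2}{3}.
\]
In particular, the largest possible value of $n_+$ is $\lfloor(n+1)/3\rfloor$.
\end{thm}

\begin{proof}
Each block of a bicyclic graph is an edge, a cycle or a theta graph. Each of these satisfies $2p_-\ge n$ and $3(p_--p_+)\ge n+1$, by Theorem \ref{lower} and the last two lemmas. Lemma \ref{basic}(c) carries both inequalities to the whole graph. Necessity now follows from Lemma \ref{basic}(a) and $\tr D=0$.

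For sufficiency put $(k,z,y)=(n_+-1,n_0,n_--1)$. The hypotheses become $k\ge0$, $y\ge k+z$ and $2y\ge4k+z$. If $k=z=0$, take any bicyclic graph on $n$ vertices and give very large weights to the two edges outside a spanning tree. Then $D$ is the distance matrix of that tree. So assume $k+z>0$. With $h=\min(k,\lfloor z/2\rfloor)$, we have
\begin{equation}\label{decomp}
(k,z,y)=h(1,2,3)+(k-h)(1,0,2)+(z-2h)(0,1,1)+(y-2k-z+h)(0,0,1),
\end{equation}
and the hypotheses make all four coefficients nonnegative.

Take three arms with $a_1=a_2=a_3=1$; their interior vertices will be chosen shortly. Call the negative half of arm $i$ adjacent to the positive half of arm $j$ when $i\ne j$. The six half-arms then form a hexagon, with adjacency matrix $A$, say. Formula \eqref{theta} reads
\[
Q(g)=\int_0^1F(s)^T(I+A)F(s)\,ds,\qquad F(s)=\big(g(-s),g(s)\big)\in\R^6.
\]
We use four principal submatrices $I+A[S]$:
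\[
\begin{array}{l|l|c}
S&\text{eigenvalues}&(\text{negative},\text{zero},\text{positive})\\\hline
\text{hexagon}&-1,0,0,2,2,3&(1,2,3)\\
\text{three-vertex path}&1-\sqrt2,\ 1,\ 1+\sqrt2&(1,0,2)\\
\text{edge}&0,2&(0,1,1)\\
\text{vertex}&1&(0,0,1)
\end{array}
\]
Choose sets $S_1\supseteq\dots\supseteq S_N$ of these types, with the multiplicities in \eqref{decomp}, and numbers $1>\varepsilon_1>\dots>\varepsilon_N>0$. For each $j$, place a vertex at $|s|=1-\varepsilon_j$ on every half-arm in $S_j$. As $S_1$ meets at least two arms, the resulting theta graph is simple.

Let $\chi_j$ be the indicator of $[1-\varepsilon_j,1]$. The edge space is the direct sum of the space of functions constant on each arm and the spaces $\chi_j\otimes\R^{S_j}$. Apply Gram--Schmidt in $L^2[0,1]$ to $\chi_1,\dots,\chi_N$, obtaining orthogonal functions $\psi_1=\chi_1,\psi_2,\dots,\psi_N$. Since the $S_j$ are nested, we may replace each $\chi_j$ by $\psi_j$ in the direct sum. The spaces $\psi_j\otimes\R^{S_j}$ are pairwise $Q$-orthogonal, and on the $j$th one $Q$ is a positive multiple of $I+A[S_j]$. For $j\ge2$ we have $\int\psi_j=\int\psi_j\chi_1=0$, so these spaces are also $Q$-orthogonal to the constants.

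It remains to consider the sum of constants $t_1,t_2,t_3$ on the arms and a vector $\chi_1\otimes x$. With $T=t_1+t_2+t_3$, the value of $Q$ is
\[
2\Big(T+\frac{\varepsilon_1}{2}\one^Tx\Big)^2+\varepsilon_1\,x^T\Big(I+A[S_1]-\frac{\varepsilon_1}{2}\one\one^T\Big)x.
\]
For each type of $S_1$, the kernel of $I+A[S_1]$ is orthogonal to $\one$. So for small $\varepsilon_1$ the last matrix has the same inertia as $I+A[S_1]$. By \eqref{edge} and \eqref{decomp}, $p(G)=(k,z,y+1)$. Finally $d(u,\cdot)+d(v,\cdot)=2$ at every vertex, so Lemma \ref{basic}(b) gives $n(D)=(k+1,z,y+1)$.

For the last assertion, combine the third inequality with $n_-\le n-n_+$ to get $n_+\le(n+1)/3$. The triple with $n_+=\lfloor(n+1)/3\rfloor$ and $n_0=0$ satisfies all three conditions.
\end{proof}

\begin{rem}
The weights in the construction may be taken rational. The proof of necessity applies to every weighted graph each of whose blocks has at most two independent cycles.
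\end{rem}

\section{Inertia of Unweighted Graphs with More Cycles}
With more cycles, the inequalities $n_-\ge n/2$ and $n_-\ge n_+$ both fail, even without weights. We begin with the first. Let $S(a,b,\ell)$ be obtained from $K_{a,b}$ by replacing every edge with a path of length $\ell$, and write $J$ for an all-ones matrix.

\begin{lmm}\label{Kab}
Let $a\ge2$, $b\ge3$ and $\ell\ge1$. The graph $G=S(a,b,\ell)$ has $\beta=(a-1)(b-1)$,
\[
p(G)=\big(\ell,\ (\ell-1)\beta,\ \ell(a+b-2)\big),\qquad\text{and}\qquad n(D)=p(G)+(1,0,0).
\]
\end{lmm}

\begin{proof}
Let $X$ and $Y$ be the parts, of sizes $a$ and $b$. Let $(u,v,s)$ be the vertex at distance $s$ from $u\in X$ on the path to $v\in Y$. Its distance from $(u',v',t)$ is
\[
\begin{array}{c|cc}
&v=v'&v\ne v'\\\hline
u=u'&|s-t|&s+t\\
u\ne u'&2\ell-s-t&2\ell-|s-t|
\end{array}
\]
By \eqref{mixed}, $M$ is a direct sum of $\ell$ copies of $I-(J_a-I)\otimes(J_b-I)$. This matrix has eigenvalues $1-\beta$, $0$, $a$, $b$ with multiplicities $1$, $\beta$, $b-1$, $a-1$. Now \eqref{edge} gives $p(G)$.

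The distances from $(u,v,s)$ to $X$ sum to $2\ell(a-1)-(a-2)s$. Those to $Y$ sum to $2\ell(b-1)-(b-2)(\ell-s)$. So Lemma \ref{basic}(b) applies to the vector equal to $b-2$ on $X$, to $a-2$ on $Y$, and to $0$ elsewhere.
\end{proof}

For $a=b$ and $\ell\to\infty$ this gives
\begin{equation}\label{limits}
\frac{n_-}{n}\longrightarrow\frac{2\sqrt\beta}{(\sqrt\beta+1)^2},\qquad
\frac{n-2n_-}{n_+}\longrightarrow(\sqrt\beta-1)^2.
\end{equation}
Thus in any inequality $n\le2n_-+c(\beta)n_++c'(\beta)$, the coefficient $c(\beta)$ is at least $(\sqrt\beta-1)^2$ whenever $\beta\ge4$ is a square. For unweighted graphs this is the correct order.

\begin{thm}\label{tradeoff}
Every unweighted graph with $\beta\ge1$ satisfies
\[
n\le2n_-+(12\beta+6)\,n_++365\beta^3.
\]
\end{thm}

\begin{proof}
We prove this with $p_\pm$ in place of $n_\pm$. Deleting a pendant vertex lowers $n$ and $p_-$ by one and preserves $p_+$ and $\beta$. So we may assume that every degree is at least two.

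Call distinct edges $e,f$ \textit{linked} if $M_{ef}\ne0$; then $|M_{ef}|\ge\frac12$. An edge $e=uv$ is linked to at most $2\beta$ others. Indeed, the vertices strictly closer to $u$ than to $v$ induce a connected graph, and so do the remaining vertices, as one sees by following shortest paths to $u$ and to $v$. At most $m-(n-2)=\beta+1$ edges cross this cut, including $e$. The same holds with $u$ and $v$ exchanged, and an edge linked to $e$ must cross one of these two cuts.

Call three distinct edges a \textit{bad triple} if $M_{ef}M_{fg}M_{ge}>0$. This does not depend on their orientations. We claim that some set of at most $365\beta^3$ edges meets every bad triple.

The graph is a cycle, or is a union of at most $3\beta-3$ paths (possibly closed) whose interior vertices have degree two. Cut the cycle, or each of these paths, into at most three pieces, each a single edge or of at most half its length. This partitions the edges into at most $9\beta$ shortest paths whose interior vertices have degree two. Parametrize each piece by length and orient it accordingly. By \eqref{mixed}, edges in the same piece are not linked.

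For points $s,t$ on two different pieces, the distance is the minimum over the four choices of endpoints. After shifting the two origins, it therefore has the form $\min(c-|s+t|,\,c'-|s-t|)$. Apply \eqref{mixed} with $2\alpha=|c-c'|$, replacing $t$ by $-t$ if $c<c'$. We obtain a sign $\eta$ and a constant $\theta$, depending only on the two pieces, such that linked edges $e,f$ on them satisfy
\[
\operatorname{sign}M_{ef}=-\eta,\qquad|s_f-\eta s_e-\theta|<1.
\]
Here $s_e$ and $s_f$ are the coordinates of the midpoints. A bad triple lies on three different pieces whose three signs $\eta$ have product $-1$. Composing the three inequalities gives $|2s_e-\theta'|<3$, where $\theta'$ depends only on the pieces. This leaves at most three choices for the edge on the first piece. Since $3\binom{9\beta}{3}\le365\beta^3$, the claim follows.

Discard such a set of edges from the index set of $M$. Suppose a remaining edge $e$ has $\sum_{f\ne e}M_{ef}^2>1$, where $f$ runs over the remaining edges. Then some set $T$ of at most five edges linked to $e$ already has $\sum_{f\in T}M_{ef}^2>1$. Orient them so that $M_{ef}<0$. As no bad triple remains, $M_{ff'}\le0$ for distinct $f,f'\in T$. Hence the vector $x=e+\sum_{f\in T}|M_{ef}|f$ satisfies
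\[
x^TMx\le1-\sum_{f\in T}M_{ef}^2<0.
\]
Record $x$, discard $T\cup\{e\}$ and all edges linked to its members, and repeat. Each round discards at most $6(2\beta+1)$ edges. The recorded vectors are pairwise $M$-orthogonal, so by \eqref{edge} there are at most $p_+$ rounds.

At the end we have a principal submatrix $M'$, of order $k$ say, with $\tr M'=k$ and $\tr(M'^2)\le2k$. Its positive eigenvalues sum to at least $k$, so by Cauchy--Schwarz there are at least $k/2$ of them. Thus $k\le2p_-$, and
\[
n\le m\le2p_-+6(2\beta+1)p_++365\beta^3.\qedhere
\]
\end{proof}

When $a$ and $\ell$ are large, most distance eigenvalues of $S(a,a,2\ell)$ are zero. We now add a comparatively small number of paths, after which most eigenvalues are positive.

\begin{defn}
Let $r,\ell\ge2$, and let $X$ and $Y$ be disjoint copies of $\{1,\dots,r\}^3$. The unweighted graph $B(r,\ell)$ consists of the following internally disjoint paths:
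\begin{enumerate}
\item a path of length $2\ell$ between each $u\in X$ and each $v\in Y$;
\item within each of $X$ and $Y$, a path of length $2\ell$ between any two triples that agree in the first coordinate only;
\item within each of $X$ and $Y$, a path of length $2\ell+2$ between any two triples that agree in the second coordinate only.
\end{enumerate}
\end{defn}

\begin{thm}\label{positive}
The graph $B(r,\ell)$ has $\beta\le2r^6$ and
\[
n_+\ge p_+\ge2(\ell-1)(r-1)^6\ge\Big(1-\frac8r-\frac1\ell\Big)n.
\]
\end{thm}

\begin{proof}
There are $r^6$ paths of the first kind and $r^3(r-1)^2$ of each other kind. Hence $\beta\le r^6+2r^5\le2r^6$, and
\[
n=2r^3+(2\ell-1)r^6+4\ell r^3(r-1)^2\le2\ell r^6(1+2/r).
\]
This gives the last inequality. It remains to find a subspace of $\one^\perp$ of dimension $2(\ell-1)(r-1)^6$ on which $D$ is positive definite.

The relations on triples in (2) and (3) have adjacency matrices
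\[
A_1=I\otimes(J-I)\otimes(J-I),\qquad A_2=(J-I)\otimes I\otimes(J-I).
\]
Let $W$ be the third tensor power of the zero-sum hyperplane of $\R^r$. It has dimension $(r-1)^3$, its vectors have sum zero, and both $A_1$ and $A_2$ act on it as the identity.

Every path in the definition has length at least $2\ell$. So $d(u,v)=2\ell$ for $u\in X$ and $v\in Y$. For distinct $u,u'$ on the same side, $d(u,u')=4\ell-2k$, where $k=\ell$ for the pairs in (2), $k=\ell-1$ for the pairs in (3), and $k=0$ otherwise.

For $1\le s\le\ell-1$, let $(u,v,s)$ and $(u,v,s)^*$ be the vertices of the path from $u\in X$ to $v\in Y$ at distance $s$ from $u$ and from $v$, respectively. Comparing the four routes through the endpoints, the distance between $(u,v,s)$ and $(u',v',t)$ is
\[
\begin{array}{c|cc}
&v=v'&v\ne v'\\\hline
u=u'&|s-t|&s+t\\
u\ne u'&4\ell-s-t-2(k-s-t)^+&4\ell-|s-t|-2\big(k-\max(s,t)\big)^+
\end{array}
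\]
The first column minus the second is $-2\min(s,t)$ in the top row. In the bottom row it is $-2\min(s,t)+2P_k(s,t)$, where
\[
P_k(s,t)=\min(s,\,t,\,k-s,\,k-t)^+,\qquad\text{so that }P_0=0.
\]
Write $[\,\cdot\,]$ for an indicator, and $K(u,u',s,t)$ for the second column. The distance is then
\[
K(u,u',s,t)-2[v=v']\min(s,t)+2[v=v']\big(A_1(u,u')P_\ell(s,t)+A_2(u,u')P_{\ell-1}(s,t)\big).
\]
Restrict the form to $U=W\otimes W\otimes\R^{\ell-1}$, with factors indexed by $u$, $v$ and $s$. The first term does not depend on $v$, and the second does not depend on $u$, so both contribute zero. What remains is $2I\otimes I\otimes(P_\ell+P_{\ell-1})$.

For $k\in\{\ell-1,\ell\}$ and $x\in\R^{\ell-1}$,
\[
x^TP_kx=\sum_{1\le j\le k/2}(x_j+x_{j+1}+\dots+x_{k-j})^2.
\]
The intervals of indices that occur for these two values of $k$ form the chain
\[
[1,\ell-1]\supset[1,\ell-2]\supset[2,\ell-2]\supset[2,\ell-3]\supset\cdots,
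\]
with sizes $\ell-1,\ell-2,\dots,1$. If all the corresponding sums vanish, then $x=0$. So $P_\ell+P_{\ell-1}$ is positive definite, and $D$ is positive definite on $U$. By symmetry the same holds for the copy $U^*$ of $U$ on the starred vertices.

Finally, the distance between $(u,v,s)$ and $(u',v',t)^*$ is
\[
2\ell+s+t-2t[u=u']-2s[v=v'].
\]
Each term is independent of $u$ or of $v$. Hence $U$ and $U^*$ are $D$-orthogonal, and $U\oplus U^*$ is the required subspace.
\end{proof}

We now have graphs with boundedly many cycles whose eigenvalues are nearly all positive, nearly all zero, or (trees) nearly all negative. Gluing them together gives the final result.

\begin{thm}\label{all}
Let $0<\varepsilon\le1/3$, and let $n$ be sufficiently large in terms of $\varepsilon$. Every triple of integers $x,y,z\ge\varepsilon n$ with $x+y+z=n$ is the distance inertia of an unweighted graph with $\beta=O(\varepsilon^{-6})$, where the implied constant is absolute.
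\end{thm}

\begin{proof}
We glue several graphs at a common vertex. The first is $K_{1,1,4}$. Its vector $\nu=(-2,-2,1,1,1,1)$ has sum zero and satisfies $D\nu=2\cdot\one$. Extended by zero, it keeps both properties after gluing. By Lemma \ref{basic}(b) and (c), it is enough to make the reduced inertias of the pieces add up to $(x-1,y+1,z-1)$.

Put $\delta=\varepsilon/40$ and $r=\lceil9/\delta\rceil$. The orders of the graphs $B(r,\ell)$ form an arithmetic progression in $\ell$. So for large $n$ we can choose $\ell\ge r$ such that this order lies in $[x-3\delta n,\,x-2\delta n]$. By Theorem \ref{positive}, this piece has
\[
x-4\delta n\le p_+\le x-2\delta n,\qquad p_0+p_-\le\delta n.
\]
Similarly, by Lemma \ref{Kab} we can choose $j\ge2$ such that $S(r,r,j)$ has
\[
y-11\delta n\le p_0\le y-10\delta n,\qquad p_++p_-=j(2r-1)\le\delta n.
\]
After these three pieces, the triple $(x',y',z')$ still to be supplied satisfies
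\[
\delta n-6\le x'\le4\delta n,\qquad9\delta n-4\le y'\le11\delta n+1,\qquad z'\ge38\delta n-6.
\]
Add $S(2,3,x')$, whose reduced inertia is $(x',2x'-2,3x')$. The number $h=y'-2x'+2$ lies in $[1,\,11\delta n+1]$ for large $n$. Add a cycle of length $2h+2$. Its inertia is $(1,h,h+1)$ by \cite{BKN}, so its reduced inertia is $(0,h,h+1)$ by Lemma \ref{basic}(b). The number $z'-3x'-h-1$ is at least $15\delta n-8>0$. Add that many pendant edges, each of reduced inertia $(0,0,1)$.

The resulting graph has the required inertia, and $\beta\le4+2r^6+(r-1)^2+2+1$.
\end{proof}

\begin{rem}
By Theorem \ref{lower}, a graph with $\beta\ge1$ has $\beta\ge n/n_--1$. So the exponent $6$ in Theorem \ref{all} cannot be replaced by any number less than $1$.
\end{rem}

\end{document}
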